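# $m$-Set Adversarial Bandits with Ranking Feedback: What Are the Runners-Up Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$-set adversarial bandits in which the learner observes the sum of the rewards of the played arms and the first $k$ positions of their Plackett-Luce ranking. The case $k=1$ is the winner feedback model of Cesa-Bianchi and Papini (2026). For $K\ge 2m$ arms, $T\ge m^3K$ rounds and every $k\le m$, we prove that the minimax regret is, up to universal constants,
$$m\sqrt{KT}\,\min\Big\{1,\ \frac{\log(T/K)}{\sqrt k\,\log(2m/k)}\Big\}.$$
Thus a complete ranking costs exactly one factor $\log(T/K)$ more than semi-bandit feedback, until $T/K$ reaches $e^{\Theta(\sqrt m)}$. From then on, it is worth no more than its first entry. This loss is specific to unlabeled draws without replacement: $k$ independent winners save a factor $\sqrt k$ however long the horizon.

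## 1 INTRODUCTION

In $m$-set bandits, a learner repeatedly picks $m$ out of $K$ arms and earns the sum of their rewards. The minimax regret over $T$ rounds is $\widetilde\Theta(m^{3/2}\sqrt{KT})$ if only the sum is observed, and $\Theta(\sqrt{mKT})$ if each summand is observed. Cesa-Bianchi and Papini (2026) found a model halfway between these two. Their learner sees the sum and the index of a *winner*, drawn from the played set with probability proportional to its reward. This single index brings the regret down to $\widetilde\Theta(m\sqrt{KT})$.

The winner is the first entry of a Plackett-Luce ranking, which continues by drawing a runner-up from the remaining arms, then a third place, and so on. We ask what these later entries are worth. A platform that measures the total value of a session often also knows in which order the user opened the first few items. If the first item saves a factor $\sqrt m$, do the others save the remaining $\sqrt m$? We call the model in which the sum and the first $k$ positions are observed FB+RF (Full Bandit plus Ranking Feedback).

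The natural guess is $m\sqrt{KT/k}$. It interpolates between the two known rates, and it agrees with the factor-$k$ gain in information known for Plackett-Luce models with fixed parameters. This guess is wrong in general. Our main result is that, for $K\ge2m$ and $T\ge m^3K$, the minimax regret is
$$\Theta\Big(m\sqrt{KT/k}\;\min\{\sqrt k,\,H\}\Big),\qquad\text{where}\quad H=\frac{\log(T/K)}{\log(2m/k)}.\tag{1}$$
No logarithmic factors are hidden. The runners-up lose their value as the horizon grows. For a complete ranking the regret grows like $\sqrt T\log(T/K)$ over an exponentially long range of horizons, and then settles at the winner-only rate. Table 1 compares the rates.

| Feedback, besides the sum | Regret | Reference |
|---|---|---|
| None | $\widetilde\Theta(m^{3/2}\sqrt{KT})$ | Bubeck et al. (2012), Ito et al. (2019) |
| Winner | $\widetilde\Theta(m\sqrt{KT})$ | Cesa-Bianchi and Papini (2026) |
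| Top-$k$ ranking | $\Theta\big(m\sqrt{KT}\min\{1,H/\sqrt k\}\big)$ | **Theorems 1 and 2** |
| Complete ranking | $\Theta\big(\sqrt{mKT}\min\{\sqrt m,\log\frac TK\}\big)$ | **Theorems 1 and 2** |
| $k$ independent winners | $O(m\sqrt{KT/k})$ | **Theorem 3** |
| Top-$k$ ranking with its rewards | $O(m\sqrt{KT/k})$ | **Theorem 3** |
| Every played reward | $\Theta(\sqrt{mKT})$ | Audibert et al. (2014) |

*Table 1: Rates for $m$-set bandits. The new entries assume $K\ge 2m$ and $T\ge m^3K$.*

**Technical challenges.** The winner is useful because its normalizing constant is the observed sum. The normalizing constants of later draws are not observed, so using them in the same way introduces bias. We show that the probability of occupying a given position is exponentially well approximated by polynomials in the position, uniformly over reward vectors. The learner can therefore extrapolate from many positions back to the first.

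The harder task is to show that nothing better is possible. This requires a reward distribution in which one arm is better, yet the evidence is about as weak as if only $k/H^2$ positions were shown. Neither the sum nor the actions that omit this arm may give it away. We obtain such a distribution from an exact identity: when rewards take two values in ratio $1:2$, the law of an arm's position is governed by the generating function of the Legendre polynomials.

## 2 RELATED WORKS

The closest work is Cesa-Bianchi and Papini (2026). For $k=1$ they prove the bounds $O(m\sqrt{KT\log(K/m)})$ and $\Omega(m\sqrt{KT})$. They do not consider longer rankings. We reuse their idea of simulating semi-bandit feedback, and their averaging over sets of good arms, which they adapt from Ito et al. (2019). Our regularizer is the one used for semi-bandits by Audibert et al. (2014). For full-bandit feedback alone, Bacchiocchi et al. (2026) recently obtained optimal high-probability bounds with an efficient algorithm.

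Saha and Gopalan (2019) study top-$k$ Plackett-Luce feedback with parameters that are fixed over time. They prove that it divides the optimal instance-dependent regret by $k$. Our hard instances are i.i.d. across rounds, so redrawing the parameters at each round is enough to destroy the analogous gain. Liu et al. (2026) consider time-varying utilities observed only through a softmax ranking. In that model, which has no numerical feedback, sublinear regret is impossible in general.

Several of our tools are classical. Our estimator is a discrete boundary kernel, as in local polynomial regression (Fan and Gijbels, 1996). Its bias is bounded by the shrinking-domain argument familiar from the Cauchy-Kovalevskaya theorem. Pairing a polynomial estimator with a moment-matching lower bound is standard in functional estimation (Lepski et al., 1999; Cai and Low, 2011), and Jana et al. (2020) give a complex-analytic version. Han et al. (2021) use moment matching for combinatorial bandits with nonlinear rewards.

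**Notation.** We write $[n]=\{1,\dots,n\}$ and $r(S)=\sum_{i\in S}r(i)$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. For a signed measure $\nu$, $|\nu|$ is its total variation measure.

## 3 PROBLEM STATEMENT

An oblivious adversary fixes $r_1,\dots,r_T\in[0,1]^K$. At round $t$ the learner plays $S_t\subset[K]$ with $|S_t|=m$. The arms of $S_t$ are then ranked by successive draws without replacement. If $A$ is the set of arms not yet drawn, the next one is $i\in A$ with probability $r_t(i)/r_t(A)$, or $1/|A|$ if $r_t(A)=0$. The learner observes $Z_t=r_t(S_t)$ and the ordered list of the first $k$ arms. The regret is
$$R_T=\max_{|S|=m}\sum_{t=1}^Tr_t(S)-\mathbb E\sum_{t=1}^Tr_t(S_t).$$

Throughout the paper,
$$m\ge2,\qquad K\ge2m,\qquad 1\le k\le m,\qquad T\ge m^3K,$$
and $H$ is as in (1). These assumptions imply $H\ge3/2$.

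## 4 REGRET IN THE FB+RF MODEL

### 4.1 Algorithm

For integers $1\le d\le n$, let $w=(w_0,\dots,w_{n-1})$ be the vector of least Euclidean norm such that
$$\sum_{l=0}^{n-1}w_lQ(l)=Q(0)\quad\text{for every polynomial $Q$ of degree less than $d$.}\tag{2}$$
It satisfies $\|w\|_2^2\le d^2/n$ (Lemma 8).

Set $d=\lceil2H\rceil$ and $V=\min\{2m,\,616\,md^2/k\}$. At round $t$, let $n=\lfloor kZ_t/(154m)\rfloor$. For $i\in S_t$ define the reward proxy
$$\xi_t(i)=\begin{cases}Z_t\sum_{l=0}^{n-1}w_l\,\mathbb 1\{i\text{ is in position }l+1\}&\text{if }n\ge d^2,\\ Z_t\,\mathbb 1\{i\text{ is in position }1\}&\text{otherwise.}\end{cases}\tag{3}$$
The second case is the winner estimator of Cesa-Bianchi and Papini (2026). We feed the proxies to mirror ascent with regularizer $F(x)=-2\sum_i\sqrt{x(i)}$ and Bregman divergence $D_F$.

> **Algorithm 1.** Let $\eta=1/\sqrt{VT}$, $\gamma=4\eta^2m^2$, $\mathcal X=\{x\in[\gamma,1]^K:\sum_ix(i)=m\}$, and $x_1=\frac mK\mathbf 1$. For $t=1,\dots,T$:
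> 1. Play a random $m$-set $S_t$ with $\Pr(i\in S_t)=x_t(i)$ for all $i$.
> 2. Compute (3) and set $\hat r_t(i)=\mathbb 1\{i\in S_t\}\,\xi_t(i)/x_t(i)$.
> 3. Define $\tilde x_{t+1}$ by $\nabla F(\tilde x_{t+1})=\nabla F(x_t)+\eta\hat r_t$.
> 4. Let $x_{t+1}=\arg\min_{x\in\mathcal X}D_F(x,\tilde x_{t+1})$.

### 4.2 Regret Upper Bound

The analysis rests on the following property of Plackett-Luce rankings.

**Lemma 1.** *Fix $r\in[0,1]^K$, an action $S$ and $i\in S$, and let $Z=r(S)$. Let $\pi(l)$ be the probability that $i$ is in position $l+1$. For integers $1\le d\le n\le Z/4$ there is a polynomial $Q$ of degree less than $d$, with $Q(0)=\pi(0)$, such that for $0\le l<n$,*
$$\pi(l)\le\frac2Z,\qquad|\pi(l)-Q(l)|\le\frac2Z\Big(\frac{77n}Z\Big)^d.$$

*Proof.* For a function $\varphi$ on $\mathbb C^{S\setminus\{i\}}$, let $\|\varphi\|_s$ be the supremum of $|\varphi|$ on the ball $\|x\|_1\le s$. With sums over $j\in S\setminus\{i\}$, define
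$$f(x)=\frac1{Z-\sum_jr(j)x_j},\qquad(A\varphi)(x)=f(x)\sum_jr(j)(1-x_j)\,\varphi(x+e_j).$$
Note that $\|f\|_{Z/2}\le2/Z$. Read a binary $x$ as the set of arms already drawn. Then $A$ is the sub-Markov transition operator of the ranking process, killed when $i$ is drawn. Hence $\pi(l)=r(i)(A^lf)(0)\le2/Z$.

Since $\sum_jr(j)(1-x_j)=1/f(x)-r(i)$,
$$(A-1)\varphi(x)=f(x)\Big[\sum_jr(j)(1-x_j)\big(\varphi(x+e_j)-\varphi(x)\big)-r(i)\varphi(x)\Big].$$
Let $b=Z/(4d)\ge1$ and $s+b\le Z/2$. Suppose that $\varphi$ is holomorphic near the ball of radius $s+b$, and let $\|x\|_1\le s$. The Schwarz lemma, applied to $\zeta\mapsto\varphi(x+\zeta e_j)-\varphi(x)$ on $|\zeta|\le b$, gives $|\varphi(x+e_j)-\varphi(x)|\le2\|\varphi\|_{s+b}/b$. Also $\sum_jr(j)|1-x_j|\le3Z/2$. Therefore
$$\|(A-1)\varphi\|_s\le\Big(\frac6b+\frac2Z\Big)\|\varphi\|_{s+b}\le\frac7b\|\varphi\|_{s+b}.$$
Iterating $d$ times gives $\|(A-1)^df\|_{Z/4}\le\frac2Z(28d/Z)^d$. The forward differences $\Delta^d\pi(h)=r(i)\,A^h(A-1)^df(0)$ obey the same bound whenever $h+d<n$.

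Take $Q(l)=\sum_{j<d}\binom lj\Delta^j\pi(0)$. By Newton's formula,
$$\pi(l)-Q(l)=\sum_{h=0}^{l-d}\binom{l-1-h}{d-1}\Delta^d\pi(h).$$
The coefficients add up to $\binom ld\le(en/d)^d$, and $28e<77$. ∎

**Lemma 2.** *Conditionally on the past and on $S_t$, each $i\in S_t$ satisfies*
$$|\xi_t(i)|\le m,\qquad\mathbb E\,\xi_t(i)^2\le V,\qquad|\mathbb E\,\xi_t(i)-r_t(i)|\le3K/T.\tag{4}$$

*Proof.* If $n<d^2$, the proxy lies in $[0,m]$ and is unbiased. Its second moment is $Z_tr_t(i)\le Z_t\le\min\{m,154md^2/k\}$.

If $n\ge d^2$, then $\|w\|_2\le1$, so $|\xi_t(i)|\le m$. Lemma 1 applies and $n\ge kZ_t/(308m)$, so $\mathbb E\,\xi_t(i)^2\le2Z_td^2/n\le V$. For the bias, we have $r_t(i)=Z_t\pi(0)$, $\|w\|_1\le d$ and $77n/Z_t\le k/(2m)\le 1/2$. By (2) and Lemma 1,
$$|\mathbb E\,\xi_t(i)-r_t(i)|\le2d\Big(\frac k{2m}\Big)^d\le3\Big(\frac k{2m}\Big)^{d/2}\le\frac{3K}T.\qquad∎$$

**Theorem 1.** *Algorithm 1 satisfies*
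$$R_T\le m\sqrt{KT}\,\min\{13,\ 700H/\sqrt k\}.$$

*Proof sketch.* Any proxies satisfying (4) yield regret at most $9\sqrt{mKVT}$. The floor $\gamma$ keeps the update stable although the proxies take both signs. Appendix A gives the details.

### 4.3 Regret Lower Bound

**Theorem 2.** *There is a universal constant $c>0$ such that every learner suffers, on some instance of FB+RF,*
$$R_T\ge c\,m\sqrt{KT}\,\min\{1,\ H/\sqrt k\}.$$

*Proof sketch.* We start from an exchangeable reward distribution and add a small signed perturbation for each good arm. The perturbation mixes populations in which a fraction $p$ of the arms has twice the reward of the others. The quantile $v\in[0,1]$ at which a low-reward arm is drawn has density $\sum_nP_n(1-2v)(-p)^n$, where $P_n$ is the $n$-th Legendre polynomial.

A signed mixture over $O(d)$ values of $p$ can therefore imitate, on the first $k$ positions, a polynomial peaked at $v=0$ with squared norm $O(k/(md^2))$. The height of the peak determines the arm's advantage, and the squared norm determines what the learner can detect. An exponential tilt makes the sum almost independent of the ranking. The mixture has total mass $(2m/k)^{O(d)}$ in absolute value, so it fits inside a probability distribution as long as $d\le cH$. Appendix B gives the complete proof.

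Theorems 1 and 2 prove (1). Three special cases are worth stating.

- If $k\le m^{0.99}$ and $T/K$ is polynomial in $m$, the regret is $\Theta(m\sqrt{KT/k})$, as guessed.
- If $k=m$ and $T\le Ke^{\sqrt m}$, the regret is $\Theta(\sqrt{mKT}\log(T/K))$. In particular, a complete ranking does not attain the semi-bandit rate.
- If $T\ge K(2m/k)^{\sqrt k}$, the regret is $\Theta(m\sqrt{KT})$. Discarding everything after the winner then loses only a constant factor.

## 5 REGRET IN RELATED MODELS

Two small changes to the feedback remove the dependence on $H$.

**Theorem 3.** *Suppose that, along with $Z_t$, the learner observes either (a) $k$ independent winners of $S_t$, or (b) the first $k$ arms of the ranking and their rewards. With suitable proxies and $V=2m/k$, Algorithm 1 satisfies $R_T\le13\,m\sqrt{KT/k}$.*

*Proof.* Fix a round and $i\in S_t$, and let $I_l$ be the $l$-th draw. In case (a), let $\xi^{(l)}=Z_t\mathbb 1\{I_l=i\}$. In case (b), use the estimator of Des Raj (1956):
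$$\xi^{(l)}=r_t(i)\,\mathbb 1\{i\in\{I_1,\dots,I_{l-1}\}\}+\Big(Z_t-\sum_{h<l}r_t(I_h)\Big)\mathbb 1\{I_l=i\}.$$
In both cases $\xi^{(l)}\in[0,m]$. Given the earlier draws, it has mean $r_t(i)$ and variance at most $m$. The $k$ estimates are thus uncorrelated, and their average has second moment at most $1+m/k\le V$. So (4) holds, and Lemma 3 applies. ∎

For $k=m$ and $T\ge Ke^{\sqrt m}$, drawing $m$ times with replacement is therefore better than a complete ranking by a factor of order $\sqrt m$.

## 6 CONCLUSION

When rewards change between rounds, the value of a Plackett-Luce ranking depends on the horizon. Its first $k$ positions give the rate that Theorem 3 guarantees for $\max\{1,k/H^2\}$ independent winners. Our results concern rates: the constants are large, and we ran no experiments. The regimes $T<m^3K$ and $K<2m$ are not covered.

## A Proof of Theorem 1

Since $d\le3H$, the theorem follows from Lemma 2 and the next lemma.

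**Lemma 3.** *If the proxies satisfy (4) with $V\ge2$, Algorithm 1 has $R_T\le9\sqrt{mKVT}$.*

*Proof.* We have $\gamma=4m^2/(VT)\le m/K$, so $x_1\in\mathcal X$, and $x_1$ minimizes $F$ on $\mathcal X$. Let $a_i=\eta\hat r_t(i)\sqrt{x_t(i)}$. Then $|a_i|\le\eta m/\sqrt\gamma=1/2$. Step 3 is thus well defined, with $\tilde x_{t+1}(i)=x_t(i)/(1-a_i)^2$, and
$$D_F(x_t,\tilde x_{t+1})=\sum_i\frac{\sqrt{x_t(i)}\,a_i^2}{1-a_i}\le2\eta^2\sum_ix_t(i)^{3/2}\hat r_t(i)^2.$$
The conditional expectation of the right side is at most $2\eta^2V\sum_i\sqrt{x_t(i)}\le2\eta^2V\sqrt{mK}$.

The standard mirror ascent inequality (Audibert et al., 2014, proof of Theorem 2) states that, for $x^*\in\mathcal X$,
$$\sum_t\langle x^*-x_t,\hat r_t\rangle\le\frac{F(x^*)-F(x_1)}\eta+\frac1\eta\sum_tD_F(x_t,\tilde x_{t+1}).$$
As $F(x^*)-F(x_1)\le2\sqrt{mK}$, the expectation of the right side is at most $4\sqrt{mKVT}$.

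Let $a^*$ be the incidence vector of the best action, and take $x^*=(1-\gamma K/m)a^*+\gamma\mathbf 1\in\mathcal X$. Replacing $a^*$ by $x^*$ costs at most $\gamma KT\le2m^2K$. Since $\|x^*-x_t\|_1\le2m$, the bias costs at most $6mK\le3m^2K$. Finally, $m^2K\le\sqrt{mKT}$. ∎

## B Proof of Theorem 2

A longer list can only help the learner, and for $m/2<k<m$ the claimed rate is at most $\sqrt2$ times the rate for $k=m$. We may therefore assume that $k\le m/2$ or $k=m$.

### Step 1 (reduction to a signed perturbation)

Write the observation as $(y,\text{list})$, with $y=r(S)/m$. By linearity, a finite signed measure $\nu$ on $[0,1]^K$ and an action $S$ induce a signed measure $\nu^S$ on observations. Let $\mu_0$ be the law of $(U,\dots,U)$ with $U$ uniform on $[0,1]$. Under $\mu_0^S$, the value $y$ and the list are independent and uniform. Let $\|\nu\|_S$ be the $L^2(\mu_0^S)$ norm of $d\nu^S/d\mu_0^S$.

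We call $\nu$ a *$(g,\alpha,B)$-perturbation* if it is invariant under permutations of arms $2,\dots,K$ and:

1. $\nu^S=0$ when $1\notin S$, and $\|\nu\|_S^2\le\alpha$ when $1\in S$;
2. $\int(r(1)-r(2))\,d\nu\ge g>0$;
3. $|\nu|\le B\mu$ for some exchangeable probability measure $\mu$ on $[0,1]^K$.

**Lemma 4.** *If a $(g,\alpha,B)$-perturbation exists with $\alpha\ge1/m$ and $B\le(T/K)^{1/6}$, then every learner has $R_T\ge\frac g{160}\sqrt{mKT/\alpha}$ on some instance.*

*Proof.* Let $\nu_j$ be $\nu$ with arms $1$ and $j$ swapped. It has total mass zero by property 1. Let $n=\lfloor m/2\rfloor$ and $\varepsilon=\frac16\sqrt{K/(2\alpha mT)}$. Since $m\le(T/K)^{1/3}$, we have $\varepsilon nB\le1/2$. So, for $G\subset[K]$ with $|G|\le n$,
$$Q_G=\tfrac12\mu_0+\tfrac12\mu+\varepsilon\sum_{j\in G}\nu_j$$
is a probability measure with $Q_G\ge\mu_0/2$. Under $Q_G$ the arms outside $G$ share one mean, and the arms in $G$ share a mean that is larger by at least $\varepsilon g$.

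Draw the reward vectors i.i.d. from $Q_G$, with $G$ a uniform $n$-set. It suffices to consider deterministic learners. Let $j$ be uniform in $G$, let $G'=G\setminus\{j\}$, and let $T_j$ count the rounds with $j\in S_t$. Let $N$ and $N'$ be the means of $T_j$ under $Q_G$ and $Q_{G'}$, averaged over $(G,j)$. Given $G'$, the arm $j$ is uniform outside $G'$, so
$$N'\le\frac{mT}{K-n+1}\le\min\Big\{\frac{2T}3,\frac{2mT}K\Big\}.$$

Bounding the KL divergence by the $\chi^2$ divergence, and using $Q_G^S\ge\mu_0^S/2$,
$$\mathrm{KL}(Q_{G'}^S\,\|\,Q_G^S)\le2\varepsilon^2\alpha\,\mathbb 1\{j\in S\}.$$
The chain rule and the inequalities of Pinsker and Jensen give $N\le N'+T\sqrt{\varepsilon^2\alpha N'}\le5T/6$. The average regret is thus at least $\varepsilon gn(T-N)\ge\varepsilon gmT/18$, which implies the claim. ∎

We bound $\|\nu\|_S$ as follows. Suppose $\nu$ is invariant under permutations of arms $2,\dots,K$, and $1\in S$. Let $f_l(y)$ be the signed density of $y$ on the event that arm 1 is in position $l$, and let $f=\sum_{l\le m}f_l$. By symmetry, $d\nu^S/d\mu_0^S$ equals $mf_l(y)$ if arm 1 is in position $l\le k$. It equals $\frac m{m-k}(f-\sum_{l\le k}f_l)(y)$ if arm 1 is not listed, which can happen only when $k\le m/2$. By Cauchy-Schwarz,
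$$\|\nu\|_S^2\le\int_0^1\Big(3m\sum_{l\le k}f_l(y)^2+4f(y)^2\Big)dy.\tag{5}$$

### Step 2 (two perturbations)

**Lemma 5.** *A $(1/8,\,200k/m,\,1)$-perturbation exists.*

*Proof.* As in Cesa-Bianchi and Papini (2026), let $r(j)=U+\beta_j/4$ with $U$ uniform on $[1/4,1/2]$. Let $\mu$ be the law of $r$ when the $\beta_j$ are independent fair bits. Let $\mu'$ be its law given $\beta_1=1$, and set $\nu=\mu'-\mu$. Then $|\nu|\le\mu$, the gap is $1/8$, and $\nu^S=0$ when $1\notin S$.

Let $1\in S$. Under $\mu'$, arm 1 has the largest reward, which is at most twice any other. Given $r$, it is therefore in position $l$ with probability at most $\frac{m-l+1}m\cdot\frac2{m-l+1}=\frac2m$. Under $\mu$ its position is uniform and independent of $y$. Under both measures $y$ has density at most 4, so $|f_l|\le8/m$.

The function $f$ is an average of halved differences between a uniform density of height 4 and its shift by $1/(4m)$. Hence $\int f^2\le2/m$. Now apply (5). ∎

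**Lemma 6.** *There is a universal $C_0\ge1$ such that, for every integer $1\le d\le\sqrt k/C_0$, there exists a perturbation with*
$$g=\frac1{250},\qquad\alpha=\frac{C_0k}{md^2},\qquad B=\Big(\frac{2m}k\Big)^{C_0d}.$$

These two lemmas imply the theorem. Let $d=\lfloor\min\{\sqrt k,H/6\}/C_0\rfloor$. If $d\ge1$, then $B\le(T/K)^{1/6}$, and Lemmas 4 and 6 give $R_T\ge c\,md\sqrt{KT/k}$ with $d\ge\min\{\sqrt k,H\}/(12C_0)$. If $d=0$, then $\min\{\sqrt k,H\}\le6C_0$, and Lemmas 4 and 5 give $R_T\ge c\,m\sqrt{KT/k}$, which suffices.

Steps 3 to 7 prove Lemma 6. They use the parameters
$$L=\big\lceil d\sqrt{m/k}\,\big\rceil,\qquad D=200d,\qquad J=\big\lceil C_1d\log(2m/k)\big\rceil,$$
where the universal constant $C_1$ is chosen in Step 5, independently of $C_0$. Since $\sqrt k\log(2m/k)\le2\sqrt m$, taking $C_0$ large ensures
$$L\le\sqrt m/40,\qquad J\le\sqrt m/200.\tag{6}$$

### Step 3 (the Legendre identity)

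A *$p$-arm* has weight 2 with probability $p$ and weight 1 otherwise, independently of other arms. A Plackett-Luce ranking is the order in which independent exponential clocks ring, with the weights as rates. The clock of a $p$-arm has survival function
$$M_p(t)=(1-p)e^{-t}+pe^{-2t}.$$
On the time scale $v=1-M_p(t)$, the clocks of $p$-arms are uniform on $[0,1]$.

For an arm of weight 1, the variable $z=e^{-t}$ is uniform, and $1-v=(1-p)z+pz^2$. On the new scale its clock therefore has density
$$h(p,v)=\frac1{1-p+2pz}=\frac1{\sqrt{(1+p)^2-4pv}}=\sum_{n\ge0}P_n(1-2v)(-p)^n.\tag{7}$$
The last equality is the generating function of the Legendre polynomials. We also use the following classical facts (Szegő, 1975). The functions $P_n(1-2v)$ are orthogonal on $[0,1]$ with squared norms $1/(2n+1)$. Moreover $P_n(1)=1$, and $|P_n'|\le n(n+1)/2$ on $[-1,1]$.

Let $\pi_l(p)$ be the probability that an arm of weight 1 takes position $l$ when ranked together with $m-1$ $p$-arms. Conditioning on its clock,
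$$m\,\pi_l(p)=\mathbb E\,h(p,V_l),\qquad V_l\sim\mathrm{Beta}(l,m-l+1).\tag{8}$$
In particular, $\pi_l(p)\le2/m$ for $p\le1/2$, because $h\le1/(1-p)$.

For a power series $\varphi(p)=\sum_nc_n(-p)^n$, define
$$\Lambda[\varphi]=\sum_{n=1}^L\sigma_nc_n,\qquad\sigma_n=\frac{2n+1}{L(L+2)}.$$
The $\sigma_n$ add up to one. By (7) and the facts above, $W(v)=\Lambda[h(\cdot,v)]$ satisfies
$$\int_0^1W^2\le\frac1{L^2},\qquad W(v)\ge1-L(L+1)v.\tag{9}$$

### Step 4 (a signed mixture over $p$)

We now view functions of $p$ as functions of $q=p/(1+p)$. Lemma 9 provides points $p_1,\dots,p_D\in(0,1/99]$ and a functional $\lambda[\varphi]=\sum_a\lambda_a\varphi(p_a)$ that approximates $\Lambda$. It satisfies $\lambda[1]=0$ and
$$\|\lambda\|:=\sum_a|\lambda_a|\le(6000\,m/k)^{200d}.\tag{10}$$

**Lemma 7.** *Let $X$ be the total weight of $m$ $p$-arms. Then:*

*(a) $m\sum_{l\le k}\lambda[\pi_l]^2\le3k/(md^2)$;*

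*(b) $m\,\lambda[\pi_1]\ge1/2$;*

*(c) $\big|\lambda[\,p^a\,\mathbb E_pX^{-s}]\big|\le Cm^{-1/2}(6/\sqrt m)^s$ for all integers $0\le a\le s$.*

*Proof.* Fix $v\in(0,1)$ and let $R=1/(10\sqrt v)\ge1/10$. On $|q|\le R$ we have $|4q(1-q)v|\le0.44$. So $\Gamma(q,v)=\sqrt{1-4q(1-q)v}$ is holomorphic there, with positive real part and $|\Gamma|\ge0.74$. Since $h=(1-q)/\Gamma$ and $1+R\le11R$, we get $|h|\le15R$. By Lemma 9,
$$\big|\lambda[h(\cdot,v)]-W(v)\big|\le60\cdot2^{-D}e^{40L\sqrt v}.$$

Let $l\le k$. The moments of $V_l$ satisfy $\mathbb EV_l^j\le k(k+1)\cdots(k+j-1)/m^j$. Hence $\mathbb Ee^{\theta V_l}\le(1-\theta/m)^{-k}\le e^{2k\theta/m}$ for $0\le\theta\le m/2$. Take $\rho=\sqrt{k/m}$ and $\theta=20L/\rho$, which is at most $m/2$ by (6). Since $40L\sqrt v\le20L\rho+\theta v$ and $L\rho\le2d$, we obtain $\mathbb Ee^{40L\sqrt{V_l}}\le e^{120d}$. By (8),
$$\big|m\lambda[\pi_l]-\mathbb EW(V_l)\big|\le60\cdot2^{-200d}e^{120d}\le\frac1{4d}.\tag{11}$$

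The average of the laws of $V_1,\dots,V_m$ is uniform. So (9) and Jensen's inequality give $\frac1m\sum_{l\le m}(\mathbb EW(V_l))^2\le L^{-2}\le k/(md^2)$. Together with (11), this proves (a). Part (b) follows from (6), (9), (11) and $\mathbb EV_1=1/(m+1)$.

For (c), let $t(v)$ be the inverse of $t\mapsto1-M_p(t)$. The first clock among $m$ $p$-arms is distributed as $t(V_1)$. Given the weights, it is exponential with rate $X$. Hence
$$\mathbb E_pX^{-s}=\mathbb E\,t(V_1)^s/s!.$$
From (7) and $1-v=z(1-p+pz)$,
$$t'(v)=\frac hz=\frac{1+(1-p)h}{2(1-v)}=\frac{\Gamma+1-2q}{2\Gamma(1-v)}=\frac{1-q}{\Gamma(1-v)}\Big(1-\frac{2qv}{1+\Gamma}\Big).$$
Integrate from $0$ to $v$, using $2Rv\le1/5$ and $|1+\Gamma|\ge1$. This gives $t(v)=(1-q)\tilde t$, where $\tilde t$ is holomorphic on $|q|\le R$ and $|\tilde t|\le2\ell$ with $\ell=-\log(1-v)$. As $p=q/(1-q)$, the function $p^at(v)^s=q^a(1-q)^{s-a}\tilde t^{\,s}$ is holomorphic there and bounded by $(22R\ell)^s$. By Lemma 9,
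$$\big|\lambda[p^at(v)^s]\big|\le80\sqrt v\,e^{40L\sqrt v}\,(3\ell/\sqrt v)^s.$$

At $v=V_1$ we have $\ell=E/m$, with $E$ a standard exponential variable. From $\ell/(1+\ell)\le v\le\ell$ we get $\sqrt v\le\sqrt{E/m}$ and $\ell/\sqrt v\le(1+E)/\sqrt m$. Using (6) and $(1+E)^s/s!\le2^se^{(1+E)/2}$,
$$\big|\lambda[p^a\mathbb E_pX^{-s}]\big|\le\frac{80}{\sqrt m}\Big(\frac6{\sqrt m}\Big)^s\,\mathbb E\big[\sqrt E\,e^{\sqrt E+(1+E)/2}\big].$$
The last expectation is a finite constant. ∎

### Step 5 (decoupling the sum from the ranking)

Let $\mathcal I=[1/4,1/2]$, and for $y>0$ define
$$\Phi(y)=\Pr\big(0.65J\le\mathrm{Bin}(J,e^{-y})\le0.73J\big)=\sum_{j=0}^Jb_je^{-jy}.$$
Expanding the binomial probabilities shows that $\sum_j|b_j|\le3^J$. By (10), we can choose $C_1$ so that $J\ge800$ and
$$\delta:=e^{-J/400}\|\lambda\|\le10^{-4}/L.$$
The function $\Phi$ has three further properties:
$$\Phi\le e^{-J/400}\text{ outside }\mathcal I,\qquad\int_{\mathcal I}\Phi\ge\frac1{100},\qquad|\Phi^{(s)}(y)|\le(8J)^s\Phi(y)\text{ for }y\ge\tfrac18.\tag{12}$$

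The first follows from Hoeffding's inequality, because outside $\mathcal I$ the number $e^{-y}$ is at distance at least $0.04$ from $[0.65,0.73]$. The same inequality gives $\Phi\ge1/2$ when $e^{-y}\in[0.68,0.70]$, which proves the second. For the third, $\Phi$ is a positive combination of products of $J$ factors $\varphi\in\{e^{-y},1-e^{-y}\}$. Each factor satisfies $|\varphi^{(s)}|\le8^s\varphi$ for $y\ge1/8$, so the Leibniz rule gives the bound.

For $\theta\ge0$ and $0<u\le1/2$, let $\mu_{p,\theta,u}$ be the law of $(ux_1,\dots,ux_K)$, where the $x_i\in\{1,2\}$ are i.i.d. with
$$\Pr(x_i=2)=pe^{-2\theta}/M_p(\theta)\le p.$$
Let $\mu'_{p,\theta,u}$ be the same law conditioned on $x_1=1$. For $p\le1/2$ it is at most $2\mu_{p,\theta,u}$. Define
$$\nu_\circ=\int_{1/8}^{1/2}\sum_{j=0}^Jb_j\,\lambda\big[e^{-\theta}M_p(\theta)^{m-1}\mu'_{p,\theta,u}\big]\,\frac{du}u,\qquad\text{where }\theta=\frac{ju}m.$$
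This signed measure is invariant under permutations of arms $2,\dots,K$. Moreover, $|\nu_\circ|$ is at most $3^{J+1}\|\lambda\|$ times an exchangeable probability measure.

Fix an action $S$ and weights $x_S$, with total $X\in[m,2m]$. Then $y=uX/m$ and $du/u=dy/y$. As $u$ ranges over $[1/8,1/2]$, the value $y$ ranges over an interval that contains $\mathcal I$ and is contained in $[1/8,1]$. The law of the ranking depends only on $x_S$. Below, $\Pr_p$ denotes the law of the weights of independent $p$-arms.

### Step 6 (actions containing arm 1)

Let $1\in S$. The factor $M_p(\theta)^{m-1}$ cancels the normalization of the tilt. So $\nu_\circ$ gives $(u,x_S)$, where $x_1=1$, the mass
$$\lambda\big[\Pr\nolimits_p(x_{S\setminus\{1\}})\big]\sum_jb_je^{-juX/m}\,\frac{du}u=\lambda\big[\Pr\nolimits_p(x_{S\setminus\{1\}})\big]\,\Phi(y)\,\frac{dy}y.$$
For $y\in\mathcal I$ every $x_S$ contributes, and hence
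$$f_l(y)=\lambda[\pi_l]\,\Phi(y)/y,\qquad f(y)=\lambda[1]\,\Phi(y)/y=0.$$
For $y\in[1/8,1]\setminus\mathcal I$, (12) and $\pi_l\le2/m$ give $|f_l(y)|\le2\delta/(my)$ and $|f(y)|\le\delta/y$. All these densities vanish for $y<1/8$. By (5) and Lemma 7(a),
$$\|\nu_\circ\|_S^2\le Ck/(md^2).\tag{13}$$

Next, $r(1)$ equals $r(S)$ times the probability that arm 1 comes first. By Lemma 7(b) and (12),
$$\int\Big(r(1)-\frac{r(S)}m\Big)d\nu_\circ=\int_0^1\big(my\,f_1(y)-y\,f(y)\big)\,dy\ge\frac1{200}-3\delta\ge\frac1{250}.\tag{14}$$
By symmetry, the left side equals $(1-1/m)\int(r(1)-r(2))\,d\nu_\circ$.

### Step 7 (actions omitting arm 1)

Let $1\notin S$. One normalizing factor is now left over, and $(u,x_S)$ has mass $\lambda[\Pr_p(x_S)\,\Psi]\,dy/y$, where
$$\Psi=\sum_j\frac{b_je^{-jy}}{1-p+pe^{-jy/X}}.$$
This mass is invariant under permutations of $S$. Hence $\nu_\circ^S=\psi(y)\,\mu_0^S$ for a function $\psi$ that is supported in $[1/8,1]$ and does not depend on $S$. We show that $\psi$ is small.

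Expand $1/(1+p(e^\zeta-1))=\sum_{s\ge0}c_s(p)\zeta^s$. Here $c_0=1$, and $c_s$ is a polynomial of degree at most $s$. Majorizing $e^\zeta-1$ by $\zeta/(1-\zeta)$ shows that the absolute values of the coefficients of $c_s$ add up to at most $2^s$. As $jy/X\le J/m<1/2$,
$$\Psi=\sum_{s\ge0}c_s(p)\,(y/X)^s\,\Phi^{(s)}(y).$$
By (6) and (12), $|\Psi|\le\Phi(y)\sum_s(16J/m)^s\le2\Phi(y)$. Thus $|\psi|\le16\delta$ outside $\mathcal I$.

For $y\in\mathcal I$ every $x_S$ contributes, and the term $s=0$ vanishes because $\lambda[1]=0$. By Lemma 7(c), (12) and (6),
$$|\psi(y)|=\frac1y\Big|\sum_{s\ge1}y^s\Phi^{(s)}(y)\,\lambda\big[c_s(p)\,\mathbb E_pX^{-s}\big]\Big|\le\frac C{\sqrt m}\sum_{s\ge1}\Big(\frac{96J}{\sqrt m}\Big)^s\le\frac C{\sqrt m}.$$
Altogether, $\|\psi\|_\infty\le C/L\le C\sqrt{k/(md^2)}$.

Let $\nu_\flat$ be the image of $\psi(y)\,dy$ under the map $y\mapsto(y,\dots,y)$. Then $\nu_\flat^S=\psi(y)\mu_0^S$ for every action $S$. We check the three properties for $\nu=\nu_\circ-\nu_\flat$.

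1. If $1\notin S$, then $\nu^S=0$. If $1\in S$, then $\|\nu\|_S^2\le Ck/(md^2)$ by (13) and the bound on $\psi$.
2. The measure $\nu_\flat$ is carried by constant vectors, so (14) gives $\int(r(1)-r(2))\,d\nu\ge1/250$.
3. Since $|\nu_\flat|\le\|\psi\|_\infty\,\mu_0$, we may take $B=3^{J+1}\|\lambda\|+\|\psi\|_\infty\le(2m/k)^{Cd}$.

None of these constants depends on $C_0$. Enlarging $C_0$ completes the proof of Lemma 6, and hence of Theorem 2. ∎

## C Auxiliary Lemmas

**Lemma 8.** *For $1\le d\le n$, the least-norm solution of (2) satisfies $\|w\|_2^2\le d^2/n$.*

*Proof.* The discrete Chebyshev polynomials $t_0,\dots,t_{n-1}$, where $t_j$ has degree $j$, are orthogonal on $\{0,\dots,n-1\}$. They satisfy (Szegő, 1975, §2.8)
$$t_j(0)=(-1)^j\prod_{a=1}^j(n-a),\qquad\|t_j\|_2^2=\frac n{2j+1}\prod_{a=1}^j(n^2-a^2).$$
The vector $w_l=\sum_{j<d}t_j(0)t_j(l)/\|t_j\|_2^2$ solves (2). Its squared norm is
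$$\sum_{j<d}\frac{2j+1}n\prod_{a=1}^j\frac{n-a}{n+a}\le\frac{d^2}n.\qquad∎$$

**Lemma 9.** *Let $L\ge1$ and $D\ge2$, and let $\Lambda$ be as in Step 3. There are points $p_1,\dots,p_D\in(0,1/99]$ and reals $\lambda_1,\dots,\lambda_D$ with $\sum_a\lambda_a=0$ and $\|\lambda\|\le(3000(1+L/D))^D$ that have the following property. Let $R\ge1/10$. Suppose that $\varphi$, as a function of $q=p/(1+p)$, is holomorphic near the disc $|q|\le R$ and bounded by $A$ on it. Then*
$$\big|\lambda[\varphi]-\Lambda[\varphi]\big|\le2^{-D}\,\frac{4A}R\,e^{4L/R},\qquad\big|\lambda[\varphi]\big|\le\frac{8A}R\,e^{4L/R}.$$

*Proof.* We have $\Lambda[1]=0$. For $j\ge1$, the expansion $q^j=(-1)^j\sum_{n\ge j}\binom{n-1}{j-1}(-p)^n$ gives $|\Lambda[q^j]|\le L^{j-1}/(j-1)!$. By Cauchy's estimates, every $\chi$ holomorphic near the disc $|q|\le\rho$ satisfies
$$|\Lambda[\chi]|\le\rho^{-1}e^{L/\rho}\sup_{|q|\le\rho}|\chi|.\tag{15}$$

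Let $q_a=a/(100D)$ and $p_a=q_a/(1-q_a)$ for $a\in[D]$. Let $\Pi\varphi$ be the polynomial in $q$ of degree less than $D$ that interpolates $\varphi$ at these nodes. Define $\lambda[\varphi]=\Lambda[\Pi\varphi]$. Then $\lambda[1]=0$, and $\lambda_a=\Lambda[\chi_a]$, where the $\chi_a$ are the Lagrange basis polynomials.

With $\rho=1+L/D$,
$$\sum_a\sup_{|q|\le\rho}|\chi_a|\le\sum_a\frac{(2\rho)^{D-1}(100D)^{D-1}}{(a-1)!\,(D-a)!}=\frac{(400\rho D)^{D-1}}{(D-1)!}\le(400e\rho)^D.$$
Since $L/\rho\le D$ and $400e^2<3000$, (15) gives the bound on $\|\lambda\|$.

Let $\omega(q)=\prod_a(q-q_a)$. Hermite's remainder formula reads
$$\varphi(q)-\Pi\varphi(q)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\omega(q)\,\varphi(\zeta)}{\omega(\zeta)\,(\zeta-q)}\,d\zeta.$$
All nodes lie in $[0,R/10]$. So on $|q|\le R/4$ the remainder is at most $\frac43(\frac7{18})^DA\le2^{-D}A$, and $|\Pi\varphi|\le2A$. Applying (15) with $\rho=R/4$ to $\varphi-\Pi\varphi$ and to $\Pi\varphi$ proves the two bounds. ∎
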